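# Minimal number of channels for state-independent decoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged over a unitarily invariant ensemble, a random Lindbladian decoheres every pure state at the same rate. We ask how many Lindblad operators a single generator needs to have this property exactly, with a nonzero rate. In Hilbert space dimension $N\ge3$, the answer is $N$. For Hermitian operators, the minimum is of order $N^{3/2}$: it is at least $\mu(N)=(N+1)(\sqrt{4N+9}-3)/2$ and less than $8N^{3/2}$. For an even number of qubits, $(\sqrt N-1)(N+1)$ Pauli strings suffice, so the lower bound is asymptotically sharp in these dimensions. In that example the purity is independent of the initial pure state at all times. We prove that every decohering Lindbladian with this stronger property is unital, whatever its Hamiltonian, and needs at least $\mu(N)/2$ operators, Hermitian or not. Real symmetric operators never give a nonzero state-independent rate.

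## I. Introduction

An environment usually treats the states of a quantum system unequally. The predictability sieve ranks pure states by their loss of purity and identifies the most robust ones as pointer states [1]. For Markovian dynamics [2,3], the initial loss is measured by the decoherence rate, which for a pure state is twice the total variance of the Lindblad operators.

Complex environments are often modeled by random Lindblad operators [4–7]. Yang, Xu, and del Campo [8] averaged the decoherence rate over Gaussian and Ginibre ensembles. Their formula depends on the initial state only through its purity, and on the channels only through their total strength. They found the same leading behavior for Hermitian and non-Hermitian operators, and described the averaged purity by a curve common to all pure states. An environment obeying these laws would give the sieve nothing to select. An individual sample, however, almost surely violates them, since equality of the rates of two states is a polynomial constraint on its entries.

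The depolarizing generator does treat all pure states alike, but it uses $N^2-1$ channels. How few are enough? Does it matter whether the Lindblad operators are Hermitian, or to which symmetry class they belong? Does it cost more to keep the purities equal at all times?

Earlier work bears on these questions from three directions. Casimir operators give state-independent relations for sums of variances [9]. For qubits, sums of squared Pauli expectations that are constant on pure states appear in Refs. [10,11] and were characterized by Frembs [12]. Our Pauli example is of this kind. In finite geometry, equally weighted Pauli sets with this property correspond to $m$-ovoids of a binary symplectic space. For those sets, our bound $\mu(N)$ is the bound of Bamberg, Kelly, Law, and Penttila [13], and the set we use is a classical one [14,15]. Finally, a constant rate defines a quadratic map between spheres [16–18]. We borrow from that theory the linearity of level sets. Yiu's dimension bound [17] already implies that $N-O(\log N)$ channels are necessary, but it does not produce a Lindbladian. To our knowledge, the minimal number of channels has not been determined before.

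We treat arbitrary operators with arbitrary rates. The minimum is exactly $N$ for $N\ge3$, and it rises to order $N^{3/2}$ for Hermitian operators or unital dynamics. We also show that equality of the purities at all times forces unitality. Thus the cheapest generators hide their preferred states only initially.

Section II defines isotropic Lindbladians and gives their basic identities. Sections III and IV treat Hermitian and non-Hermitian operators, respectively. Section V concerns the purity at all times, and Sec. VI discusses mixed states and concludes. The longer proofs are in Appendixes A–C.

## II. The decoherence rate and isotropic Lindbladians

Let $N\ge2$. Absorbing the damping rates into the $r$ Lindblad operators, or channels, we write

$$
\mathcal L(\rho)=-i[H,\rho]+\sum_{\alpha=1}^r\Big(L_\alpha\rho L_\alpha^\dagger-\tfrac12\{L_\alpha^\dagger L_\alpha,\rho\}\Big). \tag{1}
$$

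The purity is $P_t=\operatorname{tr}\rho_t^2$, and the decoherence rate is $D(\rho_0)=-\dot P_0/P_0$. For a unit vector $\psi$,

$$
D(\psi)=2\sum_\alpha\Big(\langle\psi|L_\alpha^\dagger L_\alpha|\psi\rangle-|\langle\psi|L_\alpha|\psi\rangle|^2\Big). \tag{2}
$$

We call $\mathcal L$ *isotropic* if there is a constant $c>0$ such that $D(\psi)=2c$ for all $\psi$. It is *isotropic at all times* if, in addition, all pure initial states have the same $P_t$ for every $t\ge0$. It is *unital* if $\mathcal L(\mathbb 1)=0$. Unitality is automatic for Hermitian operators, and it is the condition for the purity never to increase [19].

Shifting $L_\alpha$ by a scalar can be compensated by a change of $H$, so we take all $L_\alpha$ traceless. Write $L_\alpha=X_{2\alpha-1}+iX_{2\alpha}$ with $X_k$ Hermitian, and define

$$
f(Y)=\big(\operatorname{tr}X_kY\big)_{k=1}^{2r},\qquad
G(Y)=\sum_kX_k\operatorname{tr}(X_kY),\qquad
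\Phi(Y)=\sum_kX_kYX_k. \tag{3}
$$

For Hermitian $Y$, we have $f(Y)\in\mathbb R^{2r}$ and $\operatorname{tr}[YG(Y)]=|f(Y)|^2$. The rank of $G$ is at most $2r$, and at most $r$ for Hermitian Lindblad operators. A real orthogonal rotation of the $X_k$ leaves $G$, $\Phi$, and $|f|$ unchanged. We write $\operatorname{Tr}$ for the trace of a superoperator.

Set $f(\psi)=f(|\psi\rangle\langle\psi|)$, $W=\sum_\alpha L_\alpha^\dagger L_\alpha$, and $B=W-c\mathbb 1$. Isotropy then reads

$$
|f(\psi)|^2=\langle\psi|B|\psi\rangle\qquad\text{for every unit vector }\psi. \tag{4}
$$

The following consequences are proved in Appendix A.

**Lemma 1.** *For an isotropic Lindbladian and any Hermitian $Y$,*

$$
\Phi(Y)+G(Y)=\tfrac12\big[BY+YB+B\operatorname{tr}Y+\mathbb 1\operatorname{tr}(BY)\big], \tag{5}
$$

$$
\operatorname{tr}B=c,\qquad \operatorname{Tr}G=(N+1)c,\qquad \mathcal L(\mathbb 1)=NB-c\mathbb 1, \tag{6}
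$$

$$
\operatorname{tr}[Y\mathcal L(Y)]=-c\operatorname{tr}Y^2-|f(Y)|^2+\operatorname{tr}Y\,\operatorname{tr}(BY). \tag{7}
$$

*If $Y=\sum_iy_i|e_i\rangle\langle e_i|$ in an orthonormal basis and $s=\operatorname{tr}Y^2>0$, then*

$$
c-\frac{|f(Y)|^2}{s}=\sum_i\Big|f(e_i)-\frac{y_i}{s}f(Y)\Big|^2. \tag{8}
$$

*In particular, $0\le G\le c$.*

For $x\in\mathbb R^{2r}$, put $B_x=B-2\sum_kx_kX_k+|x|^2\mathbb 1$ and $F_x=\ker B_x$. We call the nonzero subspaces $F_x$ the *level spaces*.

**Lemma 2.** *For an isotropic Lindbladian, $f$ is a nonconstant map on $\mathbb{CP}^{N-1}$, and $f(\psi)=x$ if and only if $\psi\in F_x$. For a unit vector $u\in F_x$ and $v\perp u$, the differential $df_u(v)=(2\operatorname{Re}\langle u|X_k|v\rangle)_k$ satisfies*

$$
|df_u(v)|^2=2\sum_k|\langle u|X_k|v\rangle|^2=\langle v|B_x|v\rangle. \tag{9}
$$

*Hence distinct level spaces intersect trivially, and $df_u$ has real rank $2(N-\dim F_x)$.*

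## III. Isotropic decoherence with Hermitian operators

Define

$$
\mu(N)=(N+1)\,\frac{\sqrt{4N+9}-3}{2}=N^{3/2}-O(N). \tag{10}
$$

**Theorem 1.** *Let $N\ge2$.*

*(a) An isotropic Lindbladian has $r\ge\mu(N)$ if its Lindblad operators are Hermitian, and $r\ge\mu(N)/2$ if it is unital.*

*(b) If $N$ is a power of $4$, there is a Lindbladian with $(\sqrt N-1)(N+1)$ Hermitian operators that is isotropic at all times. There is also a unital isotropic Lindbladian with $\sqrt N(N+1)/2$ operators.*

*(c) For every $N$, there is an isotropic Lindbladian with fewer than $8N^{3/2}$ Hermitian operators.*

Both bounds in (a) are therefore asymptotically sharp along powers of $4$. For ten qubits, the minimal number of Hermitian channels lies between $31\,299$ and $31\,775$, while the depolarizing generator uses $1\,048\,575$.

*Proof of (a).* In both cases $\mathcal L$ is unital. Rescale time so that $c=N$. Equation (6) gives $B=\mathbb 1$, and Eq. (5) becomes

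$$
\Phi(Y)=Y+\mathbb 1\operatorname{tr}Y-G(Y). \tag{11}
$$

Let $g_1,\dots,g_{N^2-1}\ge0$ be the eigenvalues of $G$ on traceless matrices. Their sum is $N(N+1)$, and $\Phi$ has eigenvalues $N+1$ and $1-g_j$. Since the map $Y\mapsto AYA^\dagger$ has trace $|\operatorname{tr}A|^2$,

$$
0\le\sum_{k,l,n}|\operatorname{tr}X_kX_lX_n|^2=\operatorname{Tr}\Phi^3=(N+1)^3+\sum_j(1-g_j)^3.
$$

Expanding gives $\sum_jg_j^3-3\sum_jg_j^2\le N\sum_jg_j$.

Put $\bar g=\sum_jg_j^2/\sum_jg_j$. The Cauchy–Schwarz inequality gives $\sum_jg_j^3\ge\bar g^2\sum_jg_j$, so $\bar g^2-3\bar g\le N$. Thus $\bar g\le(3+\sqrt{4N+9})/2$, and

$$
\operatorname{rank}G\ge\frac{(\sum_jg_j)^2}{\sum_jg_j^2}=\frac{N(N+1)}{\bar g}\ge\mu(N).\qquad\square
$$

*Proof of (b).* Let $N=q^2$ with $q=2^j$. Choose $\delta\in\mathbb F_q$ such that $t^2+t+\delta$ is irreducible. On $\mathbb F_q^4$, consider the elliptic quadratic form and its polar form,

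$$
Q(\xi)=\xi_1\xi_2+\xi_3^2+\xi_3\xi_4+\delta\xi_4^2,\qquad
b(\xi,\zeta)=Q(\xi+\zeta)+Q(\xi)+Q(\zeta).
$$

Let $\tau:\mathbb F_q\to\mathbb F_2$ be the field trace and $\chi=(-1)^\tau$. The form $\tau\circ b$ is alternating and nondegenerate on $\mathbb F_q^4\cong\mathbb F_2^{4j}$. A choice of symplectic basis therefore labels the Hermitian Pauli strings on $2j$ qubits so that

$$
\sigma_\xi\sigma_\zeta=\chi(b(\xi,\zeta))\,\sigma_\zeta\sigma_\xi .
$$

Take $H=0$ and

$$
L_\xi=\frac{\sigma_\xi}{\sqrt{q-1}},\qquad \xi\in S=\{\xi\ne0:Q(\xi)=0\}. \tag{12}
$$

For $t\neq0$, we have $\sum_\xi\chi(tQ(\xi))=-q^2$. Indeed, the first two coordinates contribute a factor $q$. The last two contribute $-q$, because their form is the norm of $\mathbb F_{q^2}$, which takes each nonzero value $q+1$ times. Using $tQ(\xi)+b(\xi,\zeta)=tQ(\xi+\zeta/t)+Q(\zeta)/t$, we obtain

$$
\sum_{\xi\in S}\chi(b(\xi,\zeta))
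=\frac1q\sum_{t,\xi}\chi\big(tQ(\xi)+b(\xi,\zeta)\big)-1
=\begin{cases}(q-1)(N+1),&\zeta=0,\\ q-1-N,&\zeta\in S,\\ q-1,&\text{otherwise.}\end{cases}
$$

The first line counts the channels. Dividing the sum by $q-1$ gives the eigenvalue of $\Phi$ on $\sigma_\zeta$. Moreover, $G=g\Pi_S$, where $g=N/(q-1)$ and $\Pi_S$ projects onto the span of the selected strings. Comparing eigenvalues shows that Eq. (11) holds.

Insert $Y=|\psi\rangle\langle\psi|$ in Eq. (11) and take the expectation in $\psi$. This gives $|f(\psi)|^2=2-|f(\psi)|^2$, so $|f(\psi)|^2=1$. Since $W=(N+1)\mathbb 1$, every pure state has $D=2N$.

The generator has eigenvalue $-(N+g)$ on the selected strings and $-N$ on the other nonidentity strings. The projection $\Pi_S(|\psi\rangle\langle\psi|)$ has squared norm $1/g$ for every $\psi$. Hence

$$
P_t=\frac1N+\Big(1-\frac1{\sqrt N}\Big)e^{-Dt}+\frac{\sqrt N-1}{N}\exp\Big(-\frac{\sqrt N}{\sqrt N-1}\,Dt\Big) \tag{13}
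$$

for all pure initial states.

Finally, $S\cup\{0\}$ is a union of $N+1$ lines over $\mathbb F_q$, and the $q-1$ selected strings on each line commute. Combine them in pairs $L_\xi+iL_{\xi'}$, leaving one unpaired. This gives $q/2$ normal operators per line and changes neither $W$ nor $|f|$. The resulting generator is unital and isotropic. $\square$

Part (c) follows by compressing this example to a subspace and restoring tracelessness with a Lorentz transformation; see Appendix B.

The symmetry class also matters.

**Proposition 1.** *No Lindbladian whose Lindblad operators are all real symmetric is isotropic. The operators (12) commute with an antiunitary $T$ satisfying $T^2=-1$, so they belong to the symplectic class.*

*Proof.* For real symmetric operators, $f(\psi)=f(\bar\psi)$. If $\mathcal L$ were isotropic, the level space containing $u+iv$, with $u,v$ real, would also contain $u$ and $v$. All real vectors would then lie in one level space, making $f$ constant.

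For the second claim, write $\bar\sigma_\xi=(-1)^{Q_0(\xi)}\sigma_\xi$. The binary quadratic forms $Q_0$ and $\tau\circ Q$ have the same polar form, so their sum equals $\tau(b(\zeta,\cdot))$ for some $\zeta$. Let $T$ be complex conjugation followed by $\sigma_\zeta$. Then $T\sigma_\xi T^{-1}=\chi(Q(\xi))\sigma_\xi$ and $T^2=\pm1$. The plus sign would make the operators (12) real symmetric in some basis, which has just been excluded. $\square$

The average of a dissipator over the Gaussian orthogonal ensemble is itself a dissipator with real symmetric operators. For that ensemble, the state independence of the averaged rate in Ref. [8] can therefore hold only approximately.

## IV. Isotropic decoherence with non-Hermitian operators

Without unitality, $B$ need not be scalar, and far fewer channels suffice.

**Theorem 2.** *The minimal number of Lindblad operators of an isotropic Lindbladian is $N$ for every $N\ge3$. For $N=2$, it is $3$.*

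We give the constructions here and prove the lower bound in Appendix C. For $N=2$, take the three Pauli matrices.

For $N\ge3$, let $n$ be the even number among $N-1$ and $N-2$. Let $C$ be a real antisymmetric orthogonal $n\times n$ matrix, and set $|\tilde\jmath\rangle=\sum_lC_{jl}|l\rangle$ for $1\le j\le n$. Antisymmetry makes $y$ orthogonal to $C\bar y$ for every $y\in\mathbb C^n$. Hence, for complex scalars $z$ and $z'$,

$$
\|zy+z'C\bar y\|^2=(|z|^2+|z'|^2)\,\|y\|^2. \tag{14}
$$

For odd $N=n+1$, add one basis vector $|a\rangle$ and choose

$$
L_j=\sqrt n\,|a\rangle\langle j|+|\tilde\jmath\rangle\langle a|,\qquad L_{n+1}=\sqrt N\,|a\rangle\langle a|. \tag{15}
$$

Then $W=n\mathbb 1+N|a\rangle\langle a|$. With $p_a=|\langle a|\psi\rangle|^2$, Eq. (14) gives

$$
\sum_\alpha|\langle\psi|L_\alpha|\psi\rangle|^2=Np_a(1-p_a)+Np_a^2=Np_a .
$$

Thus $D(\psi)=2n$.

For even $N=n+2$, add two basis vectors $|a\rangle,|b\rangle$ and choose

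$$
\begin{gathered}
L_j=\sqrt n\,|a\rangle\langle j|+|\tilde\jmath\rangle\langle b|,\qquad
L_{n+1}=\sqrt n\,|b\rangle\langle a|,\\
L_{n+2}=\sqrt n\,|a\rangle\langle a|+e^{i\theta}|b\rangle\langle b|,\qquad \cos\theta=\frac1{2\sqrt n}.
\end{gathered} \tag{16}
$$

Now $W=n\mathbb 1+n|a\rangle\langle a|+|b\rangle\langle b|$. With $p_b=|\langle b|\psi\rangle|^2$,

$$
\begin{aligned}
\sum_\alpha|\langle\psi|L_\alpha|\psi\rangle|^2
&=(np_a+p_b)(1-p_a-p_b)+np_ap_b+(np_a^2+p_ap_b+p_b^2)\\
&=np_a+p_b .
\end{aligned}
$$

Again $D(\psi)=2n$. Both constructions use exactly $N$ channels, and neither is unital.

## V. Isotropy at all times

The generators (15) and (16) give every pure state the same initial rate. No choice of Hamiltonian can extend this equality to the full purity curve.

**Theorem 3.** *Let $N\ge2$. A Lindbladian (1) that is isotropic at all times is unital, and hence has $r\ge\mu(N)/2$. When $N$ is a power of $4$, the minimal number of channels for isotropy at all times is therefore of order $N^{3/2}$.*

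The idea is that the relaxation rates of an isotropic generator all lie between $c$ and $2c$. The terms of the purity that are linear and quadratic in the displacement from the steady state can then cancel only at the decay rate $2c$. The equality case of Eq. (8) rules out such a cancellation.

*Proof.* Work on the real space of traceless Hermitian matrices, with the Hilbert–Schmidt product $(\cdot,\cdot)$. By Eq. (7), the symmetric part of $\mathcal L$ on this space is $-c-G$. Since $0\le G\le c$, the eigenvalues of $\mathcal L$ satisfy $-2c\le\operatorname{Re}\lambda\le-c$. In particular, there is a unique traceless $Y$ with $\mathcal L(\mathbb 1/N+Y)=0$. Suppose that $s=\operatorname{tr}Y^2>0$.

*Separating the modes.* Put $M=\mathcal L+2c$, so that $M+M^T=2(c-G)\ge0$. If $Mw=i\omega w$ in the complexification, with $\omega$ real, then $(M+M^T)w=0$. Thus $Gw=cw$ and $M^Tw=-i\omega w$.

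Let $E$ be spanned by the real and imaginary parts of all such eigenvectors, and let $\Pi$ be the orthogonal projection onto $E$. Both $E$ and $E^\perp$ are invariant under $\mathcal L$. On $E$, we have $G=c$ and $M$ is antisymmetric. On $E^\perp$, every eigenvalue of $\mathcal L$ has real part greater than $-2c$.

For a unit vector $\psi$, let $\hat\psi=|\psi\rangle\langle\psi|-\mathbb 1/N$, and write $\hat\psi-Y=z+z'$ with $z\in E$ and $z'\in E^\perp$. Then

$$
P_t=\frac1N+s+2(Y,e^{t\mathcal L}z')+\Big[2(Y,e^{t\mathcal L}z)+\|e^{t\mathcal L}z'\|^2\Big]+e^{-4ct}\|z\|^2. \tag{17}
$$

The three time-dependent groups are linear combinations of functions $t^ke^{\lambda t}$. Their exponents have real parts in $(-2c,-c]$, $(-4c,-2c]$, and $\{-4c\}$, respectively. These sets are disjoint, so each group is separately independent of $\psi$.

At $t=0$, the first group shows that the traceless matrix $Y-\Pi Y$ has the same expectation in every pure state. Hence $Y\in E$. The last group shows that

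$$
\|\Pi\hat\psi-Y\|^2=R^2 \tag{18}
$$

for a constant $R$.

*The equality case.* Since $GY=cY$, the left-hand side of Eq. (8) vanishes. In an eigenbasis of $Y$, we therefore have $f(e_i)=y_if(Y)/s$, with $f(Y)\ne0$. Equivalently,

$$
\hat e_i-\frac{y_i}{s}Y\in\ker G\subset E^\perp. \tag{19}
$$

Equation (18) now gives $(y_i-s)^2=sR^2$. As $Y$ is traceless and nonzero, it has exactly two eigenvalues, $s\pm R\sqrt s$. Its two eigenspaces lie in distinct level spaces. Those level spaces intersect trivially, so they coincide with the eigenspaces.

The superoperator $G'=G-c\Pi$ is positive semidefinite. Equations (4) and (18) give

$$
(\hat\psi,G'\hat\psi)=\langle\psi|B'|\psi\rangle,\qquad B'=B-2cY-c(R^2-s)\mathbb 1 .
$$

Thus $B'\ge0$. By Eq. (19), $G'\hat e_i=0$, so the diagonal of $B'$ vanishes. It follows that $B'=0$ and $G=c\Pi$.

Equation (6) then gives $\dim E=N+1$, and Eq. (18) confines the values $f(\psi)$ to a sphere of dimension $N$. The rank of $df$ is at most $N$, so every level space has dimension at least $N/2$ by Lemma 2. The two eigenvalues of $Y$ consequently have equal multiplicity. This gives $\operatorname{tr}Y=Ns>0$, a contradiction.

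Hence $Y=0$ and $\mathcal L$ is unital. The channel counts follow from Theorem 1(a,b). $\square$

## VI. Discussion and conclusion

Unital isotropic generators also exhibit the concentration of the decoherence rate described in Ref. [8], with no ensemble average. Write $D_L=2c$ for their pure-state rate. Equation (7), with $B=c\mathbb 1/N$, gives

$$
D(\rho_0)=D_L\left[1-\frac{1-N|f(\rho_0)|^2/c}{NP_0}\right]. \tag{20}
$$

By convexity, $0\le N|f(\rho_0)|^2/c\le1$. Every state therefore satisfies

$$
D_L\Big(1-\frac1{NP_0}\Big)\le D(\rho_0)\le D_L .
$$

On the family $\rho_0=(1-p)\mathbb 1/N+p|\psi\rangle\langle\psi|$, we have $N|f(\rho_0)|^2/c=p^2=(NP_0-1)/(N-1)$. Hence

$$
D(\rho_0)=D_L\,\frac{NP_0-1}{(N-1)P_0},
$$

which is exactly the dependence on purity obtained in Ref. [8] by averaging.

Theorem 1 has two further interpretations. First, the smallest number of observables whose total variance is a positive constant on pure states is of order $N^{3/2}$. Second, expectations of traceless observables are the first nonconstant Laplace eigenfunctions on $\mathbb{CP}^{N-1}$. By Eqs. (4)–(6), isotropic families of Hermitian operators are, up to scale, the maps from $\mathbb{CP}^{N-1}$ to a sphere by these eigenfunctions, known as first eigenmaps [20]. The smallest target dimension of such a map is thus also of order $N^{3/2}$.

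In summary, exact state independence separates classes of Lindblad operators whose averaged rates agree at leading order. For $N\ge3$, it takes $N$ general operators or order $N^{3/2}$ Hermitian ones, and it is impossible with real symmetric ones. Maintaining it at all times takes at least $\mu(N)/2$ operators of any kind. When $N$ is not a power of $4$, we have not determined the leading constant in the Hermitian count, nor whether $O(N^{3/2})$ channels suffice for isotropy at all times.

## Appendix A: Identities for isotropic Lindbladians

*Proof of Lemma 1.* Let $\mathsf S$ be the swap on $\mathbb C^N\otimes\mathbb C^N$, and set

$$
K=\sum_kX_k\otimes X_k-\tfrac12(B\otimes\mathbb 1+\mathbb 1\otimes B).
$$

The expression $\langle\phi\otimes\phi|K|\psi\otimes\psi\rangle$ is a polynomial in $\bar\phi$ and $\psi$. By Eq. (4), it vanishes at $\phi=\psi$, and hence identically. The vectors $\psi\otimes\psi$ span the symmetric subspace, which $K$ preserves. Thus $K(\mathbb 1+\mathsf S)=0$.

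Multiply on the right by $\mathbb 1\otimes Y$ and trace out the second factor, using $\operatorname{tr}_2[(A\otimes A')\mathsf S(\mathbb 1\otimes Y)]=AYA'$. This proves Eq. (5). Note that only Eq. (4) was used, and not the definition of $B$.

At $Y=\mathbb 1$, Eq. (5) gives

$$
2\sum_kX_k^2=(N+2)B+\mathbb 1\operatorname{tr}B. \tag{A1}
$$

The left-hand side is $W+W'$, where $W'=\sum_\alpha L_\alpha L_\alpha^\dagger$. Taking traces gives $\operatorname{tr}W=(N+1)\operatorname{tr}B$. Since $W=B+c\mathbb 1$, we find $\operatorname{tr}B=c$ and $W'=(N+1)B$. Equation (6) follows from $\operatorname{Tr}G=\operatorname{tr}W$ and $\mathcal L(\mathbb 1)=W'-W$.

Cyclicity of the trace gives $\operatorname{tr}[Y\mathcal L(Y)]=\operatorname{tr}[Y\Phi(Y)]-\operatorname{tr}(WY^2)$. Substituting Eq. (5) proves Eq. (7). Equation (8) follows by expanding the squares and using $\sum_iy_if(e_i)=f(Y)$ and $\sum_i|f(e_i)|^2=\operatorname{tr}B=c$. $\square$

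*Proof of Lemma 2.* If $f$ were constant, all the traceless $X_k$ would vanish, giving $c=0$. Equation (4) implies, for every vector $w$,

$$
\sum_k\langle w|X_k-x_k\mathbb 1|w\rangle^2=\langle w|w\rangle\langle w|B_x|w\rangle .
$$

Thus $B_x\ge0$, and the unit vectors in its kernel are exactly those with $f=x$.

Put $w=u+\varepsilon v$ and compare the coefficients of $\varepsilon^2$. This gives $|df_u(v)|^2=\langle v|B_x|v\rangle$. Averaging over $v$ and $iv$ gives the middle expression in Eq. (9). The kernel of $df_u$ is therefore $F_x\cap u^\perp$, which determines its rank. $\square$

## Appendix B: Hermitian operators in every dimension

We prove Theorem 1(c) by a version of Hersch's conformal centering argument [21]. For $N\le64$, the depolarizing generator already has $N^2-1<8N^{3/2}$ Hermitian channels.

For $N>64$, let $q^2$ be the smallest power of $4$ with $q^2\ge N$. Then $q\ge16$ and $q^2<4N$. Compress the operators (12) from $\mathbb C^{q^2}$ to any $N$-dimensional subspace. Call the results $A_1,\dots,A_m$, where $m<q^3<8N^{3/2}$. With $A_0=\mathbb 1$, they satisfy

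$$
\sum_{k=1}^m\langle w|A_k|w\rangle^2=\langle w|A_0|w\rangle^2 \tag{B1}
$$

for every $w$. For $a\in\mathbb R^m$, write $a\cdot A=\sum_{k\ge1}a_kA_k$. Equation (B1) gives $\|a\cdot A\|\le|a|$. Compression does not increase the Hilbert–Schmidt norm, so

$$
\operatorname{tr}(a\cdot A)^2\le\frac{q^2}{q-1}|a|^2\le\frac{4N}{15}|a|^2 .
$$

On the open unit ball, define

$$
\Theta(a)=\log\det(\mathbb 1+a\cdot A)-\frac N2\log(1-|a|^2).
$$

At most $64N/135$ eigenvalues of $a\cdot A$ lie below $-3/4$. Each contributes at least $\log(1-|a|)$ to the first term, and every other eigenvalue contributes at least $-\log4$. Since $64/135<1/2$, we have $\Theta(a)\to+\infty$ as $|a|\to1$. Hence $\Theta$ has an interior minimum $a$.

At this minimum, put $t_k=\operatorname{tr}[(\mathbb 1+a\cdot A)^{-1}A_k]$ for $0\le k\le m$. Stationarity and the identity $t_0+\sum_{k\ge1}a_kt_k=N$ give

$$
(t_0,t_1,\dots,t_m)=\frac{N}{1-|a|^2}\,(1,-a). \tag{B2}
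$$

Choose a Lorentz matrix $\Lambda\in O(1,m)$ with zeroth row $(1,a)/\sqrt{1-|a|^2}$. Its other rows are Minkowski-orthogonal to this row, so they annihilate the vector (B2). The matrices $A'_k=\sum_l\Lambda_{kl}A_l$ still satisfy Eq. (B1). Moreover, $A'_0>0$ and $\operatorname{tr}[(A'_0)^{-1}A'_k]=0$ for $k\ge1$.

The Hermitian operators

$$
X'_k=(A'_0)^{-1/2}A'_k\,(A'_0)^{-1/2},\qquad 1\le k\le m,
$$

are therefore traceless and satisfy Eq. (4) with $B=\mathbb 1$. Equation (A1) gives $\sum_k(X'_k)^2=(N+1)\mathbb 1$. Taking them as Lindblad operators yields $D(\psi)=2N$ for every $\psi$. $\square$

## Appendix C: Lower bound for arbitrary operators

We complete the proof of Theorem 2. Let $\mathcal L$ be isotropic, and let $d<N$ be the smallest dimension of a level space. By Lemma 2, the maximal rank of $df$ is $2(N-d)$.

**Step 1: $d\le2$.** Take a level space $F=F_x$ of dimension $d$. The rank of $df$ is maximal on an open set containing the projective space of $F$. By the constant rank theorem, the image of $df_u$ is locally constant as $u$ varies in that projective space. By connectedness, it is a fixed subspace of $\mathbb R^{2r}$ of dimension $2(N-d)$.

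For this step, rotate the $X_k$ so that this subspace is spanned by the first coordinates. Equation (9) becomes

$$
2\sum_{k\le2(N-d)}|\langle u|X_k|v\rangle|^2=\langle u|u\rangle\langle v|B_x|v\rangle,\qquad u\in F,\ v\in F^\perp .
$$

Both sides are Hermitian forms evaluated on $\bar u\otimes v$, and such forms are determined by their values on product vectors. The right-hand form has rank $d(N-d)$, while the left-hand form has rank at most $2(N-d)$. Thus $d\le2$.

**Step 2: if $d=1$, then $r\ge N$.** The rank of $df$ gives $2r\ge2N-2$. If equality held, the image of $f$ would contain an open subset of $\mathbb R^{2r}$. The polynomial $\det B_x$ would vanish there, and hence everywhere. This is impossible because $B_x>0$ for large $|x|$.

**Step 3: if $d=2$, then $N$ is even and $\mathcal L$ is unital.** Let $\mathcal A$ be the complex span of $\mathbb 1$, $B$, and the $X_k$. For a nonzero $\psi\in F_x$, Eq. (9) and $B_x\psi=0$ give

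$$
(\mathcal A\psi)^\perp=F_x\cap\psi^\perp. \tag{C1}
$$

The matrix $Z(\psi)$ with columns $\psi,B\psi,X_1\psi,\dots,X_{2r}\psi$ therefore has maximal rank $N-1$. Its left kernel over the field of rational functions in $\psi$ is spanned by a row $\eta(\psi)$ of homogeneous polynomials, of equal degree and with no common factor.

This row is nonzero wherever $Z$ has rank $N-1$. Indeed, at such a point the cofactors of $N-1$ independent columns form a polynomial kernel row that does not vanish there. By unique factorization, that row is a polynomial multiple of $\eta$.

Let $u_1,u_2$ be an orthonormal basis of a two-dimensional level space. Equation (C1) gives

$$
\eta(z_1u_1+z_2u_2)=h(z_1,z_2)\big(z_1\langle u_2|-z_2\langle u_1|\big).
$$

Both $z_1h$ and $z_2h$ are homogeneous polynomials, so $h$ is one too. It has no zero in $\mathbb C^2\setminus\{0\}$ and is therefore constant. Thus $\eta$ has degree one, and $\eta(\psi)=\psi^T\Omega$ for a nonzero matrix $\Omega$.

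For every $A\in\mathcal A$, the identity $\psi^T\Omega A\psi=0$ says that $\Omega A$ is antisymmetric. Since $\mathbb 1\in\mathcal A$,

$$
\Omega^T=-\Omega,\qquad \Omega A=A^T\Omega\quad(A\in\mathcal A). \tag{C2}
$$

The kernel of $\Omega$ is invariant under all the $X_k$. If it were nonzero, Eq. (9) would give $f(u)=f(v)$ for all unit vectors $u\in\ker\Omega$ and $v\perp\ker\Omega$. One level space would then be all of $\mathbb C^N$, contrary to Lemma 2. Hence $\Omega$ is invertible and $N$ is even.

The operators $L_\alpha$, $L_\alpha^\dagger$, and $W$ belong to $\mathcal A$. Equation (C2) gives

$$
\Omega\sum_\alpha L_\alpha L_\alpha^\dagger=\sum_\alpha(L_\alpha^\dagger L_\alpha)^T\Omega=W^T\Omega=\Omega W,
$$

so $\mathcal L$ is unital.

**Step 4: the remaining cases.** It remains to treat $N=2$, and $d=2$ with even $N\ge4$. For $N=2$, traceless matrices have scalar squares, so Eqs. (A1) and (6) again imply unitality. In all these cases, normalize $c=N$, so that $|f(\psi)|=1$.

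For even $N\ge8$, Theorem 1(a) gives $2r\ge\mu(N)>2N-2$. Here we used $\mu(8)>15$ and $\mu(N)\ge2(N+1)$ for $N\ge10$. Thus $r\ge N$.

For smaller $N$, rotate the $X_k$ into nonzero, mutually orthogonal matrices $\Gamma_1,\dots,\Gamma_m$, discarding zeros. Then $m\le2r$ and $\sum_k\operatorname{tr}\Gamma_k^2=N(N+1)$. Since $|f(\psi)|=1$, we also have $\|p\cdot\Gamma\|\le1$ for every unit $p\in\mathbb R^m$.

Let $N=6$. Each matrix $\Omega(\Gamma_k-\lambda\mathbb 1)$ is antisymmetric and has even rank, so the eigenvalues of $\Gamma_k$ come in equal pairs. Three numbers in $[-1,1]$ with zero sum have squares summing to at most $2$. Hence $\operatorname{tr}\Gamma_k^2\le4$, which gives $m\ge42/4$ and $r\ge6$.

Finally, let $N=2$ or $4$. Then $m\le N+1$. This is clear for $N=2$. For $N=4$, the traceless matrices $A$ with $\Omega A$ antisymmetric form a five-dimensional space. Since $\operatorname{tr}\Gamma_k^2\le N$, we must have $m=N+1$ and $\operatorname{tr}\Gamma_k^2=N$ for all $k$.

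Every unit combination $p\cdot\Gamma$ then has norm at most one and squared Hilbert–Schmidt norm $N$, so its square is $\mathbb 1$. The $\Gamma_k$ are thus anticommuting involutions, and the products $\Gamma_k\Gamma_l$ with $k<l$ are mutually orthogonal.

Write $L_\alpha=\sum_kU_{\alpha k}\Gamma_k$. Orthogonality of the rotation gives $\operatorname{Re}(U^\dagger U)=\mathbb 1_{N+1}$. Unitality gives

$$
0=\sum_\alpha[L_\alpha^\dagger,L_\alpha]=4i\sum_{k<l}\operatorname{Im}(U^\dagger U)_{kl}\,\Gamma_k\Gamma_l .
$$

Hence $U^\dagger U=\mathbb 1_{N+1}$ and $r\ge N+1$. This proves $r\ge3$ for $N=2$ and completes the proof that $r\ge N$ for all $N\ge3$. $\square$

## References

[1] W. H. Zurek, S. Habib, and J. P. Paz, Coherent states via decoherence, Phys. Rev. Lett. **70**, 1187 (1993).

[2] V. Gorini, A. Kossakowski, and E. C. G. Sudarshan, Completely positive dynamical semigroups of N-level systems, J. Math. Phys. **17**, 821 (1976).

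[3] G. Lindblad, On the generators of quantum dynamical semigroups, Commun. Math. Phys. **48**, 119 (1976).

[4] Z. Xu, L. P. García-Pintos, A. Chenu, and A. del Campo, Extreme decoherence and quantum chaos, Phys. Rev. Lett. **122**, 014103 (2019).

[5] T. Can, Random Lindblad dynamics, arXiv:1902.01442.

[6] S. Denisov, T. Laptyeva, W. Tarnowski, D. Chruściński, and K. Życzkowski, Universal spectra of random Lindblad operators, Phys. Rev. Lett. **123**, 140403 (2019).

[7] L. Sá, P. Ribeiro, and T. Prosen, Spectral and steady-state properties of random Liouvillians, arXiv:1905.02155.

[8] Y. Yang, Z. Xu, and A. del Campo, Decoherence rate in random Lindblad dynamics, arXiv:2402.04705.

[9] H. de Guise, L. Maccone, B. C. Sanders, and N. Shukla, State-independent preparation uncertainty relations, arXiv:1804.06794.

[10] P. A. Höhn and C. S. P. Wever, Quantum theory from questions, Phys. Rev. A **95**, 012102 (2017).

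[11] M. Frembs, G. Natale, C. S. P. Wever, and P. A. Höhn, Maximal complementarity in the n-qubit Pauli group, arXiv:2607.24988.

[12] M. Frembs, An algebraic characterisation of n-qubit pure-state invariants, arXiv:2610.36076.

[13] J. Bamberg, S. Kelly, M. Law, and T. Penttila, Tight sets and m-ovoids of finite polar spaces, J. Combin. Theory Ser. A **114**, 1293 (2007).

[14] R. Calderbank and W. M. Kantor, The geometry of two-weight codes, Bull. London Math. Soc. **18**, 97 (1986).

[15] S. Kelly, Constructions of intriguing sets of polar spaces from field reduction and derivation, Des. Codes Cryptogr. **43**, 1 (2007).

[16] P. Yiu, Quadratic forms between spheres and the non-existence of sums of squares formulae, Math. Proc. Cambridge Philos. Soc. **100**, 493 (1986).

[17] P. Yiu, Quadratic forms between Euclidean spheres, Manuscripta Math. **83**, 171 (1994).

[18] V. Timorin, Circles and quadratic maps between spheres, arXiv:math/0212098.

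[19] D. A. Lidar, A. Shabani, and R. Alicki, Conditions for strictly purity-decreasing quantum Markovian dynamics, Chem. Phys. **322**, 82 (2006).

[20] G. Toth, *Finite Möbius Groups, Minimal Immersions of Spheres, and Moduli* (Springer, New York, 2002).

[21] J. Hersch, Quatre propriétés isopérimétriques de membranes sphériques homogènes, C. R. Acad. Sci. Paris Sér. A **270**, 1645 (1970).
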